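# The worst-case cost of gap-based departure rules is bounded but decays only logarithmically in patch foraging

Claude

*Autonomous unpublished manuscript*

## Abstract

A forager can decide when to leave a patch by timing the gap since its last capture, with a tolerance that depends on how much it has eaten. Kilpatrick and El Hady optimized over all such gap rules in a binary depleting environment and found the best within half a percentage point of an agent carrying a posterior. We determine how far this near-equality extends. We use the same encounter model, take the environment as known, and compare against the best policy that reads the whole encounter history. When richness has a fixed continuous distribution scaled to at most $M$ chunks, at fixed travel time and depletion increment, the best gap rule loses a fraction asymptotic to $\pi^2\chi/(12\log^2M)$ of the optimal intake. Here $\chi$ is the ratio of food left to food eaten in profitable patches. Over all environments in which a trip costs at least $n$ chunks of forgone intake, the largest loss is asymptotic to $\log\log n/\log n$, and two patch types suffice to attain it. Over all environments the largest loss lies between 8 and 50 percent. The upper limit needs a tolerance that can rise with the count, since fixed and decremental rules retain a worst-case fraction asymptotic to $1/\log^2M$ when patches hold at most $M$ chunks.

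## Author summary

An animal need not calculate to forage well. It can leave whenever the wait for the next item grows too long. We ask how much food this shortcut can cost in a standard model of patches that run down as they are eaten. If the animal's patience is tuned to its habitat and grows with each find, it always obtains at least half the best possible intake. If its patience cannot grow, some habitats leave it with almost nothing by comparison. No schedule of patience removes the cost in general, because a single wait says little about patch quality and the shortcut never adds waits together.

## 1 Introduction

The marginal value theorem tells a forager to leave a patch when its intake rate there falls to the habitat average [1]. When food comes in discrete items at random times that rate is hidden, and the optimal forager must infer it from its encounters [2,3]. Animals are often thought to use something simpler, such as a fixed giving-up time [4] or a tendency to stay that changes with each capture [5]. How much such rules give up determines how strongly selection can favor anything more elaborate.

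The question has mostly been approached one environment at a time. Iwasa, Higashi and Yamamura showed that the ranking of simple rules depends on the prey distribution [6], and McNair studied optimal giving-up times [7]. Green found the giving-up time robust but inferior to an assessment rule in a model of systematic search [8], and related comparisons have guided human experiments [9]. Kilpatrick and El Hady [10] recently placed count rules, giving-up times and their incremental and decremental variants in one family, indexed by the gap $g(k)$ tolerated after $k$ captures. In their binary environment the best member reaches 95.3 percent of an oracle's intake, within half a point of their posterior agent, and a fixed giving-up time stays near 89 percent as the spread of richness varies. They conclude that the best policies with and without a model of the patches earn nearly the same reward. To our knowledge, no bound on this family that holds across environments has been established.

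We give such bounds, together with examples that match them asymptotically. Our main tool is an inequality showing that any gap rule needs exponentially many captures to separate two similar rates. It yields the exact leading loss in rich environments with continuously varying patches, and the exact leading worst-case loss as travel becomes costly. Both decay only logarithmically. In the other direction, an explicit rule with logarithmically growing tolerance always earns half the optimal intake, while rules whose tolerance never rises have no constant guarantee. The numerical results of [10] are consistent with all of this, but their half-point margin does not hold for the model in general.

## 2 Model

*Encounters and depletion.* We use the depleting model of [10]. Each patch holds $m$ chunks, drawn independently from a distribution $p$ on $\{0,\dots,M\}$ with $p_0<1$. A visit is in *stage* $k$ when $k$ chunks have been taken, and the next chunk then arrives at rate $\lambda_k=\rho(m-k)$. Reaching a new patch takes time $\tau>0$. An *environment* is a triple $(p,\rho,\tau)$.

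*Reward rate.* A policy is a stopping time $T$ for the encounter history in the current patch. If it collects $K$ chunks per visit, its long-run intake is

$$R=\frac{\mathbb EK}{\mathbb ET+\tau}. \tag{1}$$

A mixture of policies earns no more than the best of its components, so we take policies to be deterministic.

*Classes of rules.* A *gap rule* leaves once stage $k$ has lasted $g(k)\in[0,\infty]$. It is *fixed* if $g$ is constant and *decremental* if $g$ is nonincreasing. Count rules, with $g$ infinite below a set count and zero from there on, are decremental. Taking the supremum of Eq. (1) over each class gives

$$R_{\rm fix}\le R_{\rm dec}\le R_{\rm gap}\le R_{\rm Bayes}\le R^*.$$

Here $R_{\rm Bayes}$ is the supremum over all policies, and $R^*$ belongs to the oracle, which is told $m$ on entry. Every class is tuned to the true environment, so we compare ceilings and not learners. The posterior agent of [10] uses one particular departure rule, and $R_{\rm Bayes}$ is the ceiling for all such agents. The *loss* of a class is one minus the ratio of its intake to $R_{\rm Bayes}$.

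Logarithms are natural unless marked, and $A\sim B$ means $A/B\to1$. We also write

$$\phi_r(y)=\int_0^y(1-r/s)_+\,ds,$$

which equals $y-r-r\log(y/r)$ for $y>r$ and vanishes otherwise.

## 3 Results

### 3.1 Gap rules resolve richness slowly

A good rule must leave one patch while staying in a slightly better one. The following inequality limits how well any gap rule can do so (Methods).

**Lemma 1.** *Let $\delta>0$, $\theta=1+\delta$ and $\beta=\delta/\theta$. Apply one gap rule in two patches whose rates satisfy $0<\lambda_i'\le\theta\lambda_i$ for $i<k$. Let $S_i$ and $S_i'$ be the respective probabilities of collecting at least $i$ chunks. For any $x\ge\sum_{i<k}S_i$,*

$$-\log S_k'\ \ge\ \frac1\theta\left(\frac{1-S_k^{\beta}}{\beta}\right)^{\theta}x^{-\delta}. \tag{2}$$

One may take $x=k$, or $x=1+\mathbb EK$ in the first patch. Either way, sampling effort enters only through the small power $x^\delta$. Suppose the rates differ by ten percent and we want $S_k\le1/4$ and $S_k'\ge3/4$. Then Eq. (2) requires a mean of over a million chunks in the poorer patch. An agent that adds up its gaps separates two such constant rates with a number of chunks of order $\delta^{-2}$.

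### 3.2 With continuous richness, counting adds nothing at leading order

In the binary environment of [10], the best gap rule becomes far more patient once its count exceeds what a poor patch can hold. When richness varies continuously there is no such landmark.

**Theorem 1.** *Fix $\rho$, $\tau$ and a random variable $Y$ with a bounded, piecewise continuous density on $[0,1]$, and let $m=\lceil MY\rceil$. Let $r$ be the root of $\mathbb E\phi_r(Y)=r\rho\tau$ and put $\chi=r/\mathbb E[Y-r\mid Y>r]$. As $M\to\infty$,*

$$1-\frac{R_{\rm gap}}{R_{\rm Bayes}}\ \sim\ 1-\frac{R_{\rm fix}}{R_{\rm Bayes}}\ \sim\ \frac{\pi^2\chi}{12\log^2M}. \tag{3}$$

*Moreover $1-R_{\rm Bayes}/R^*=O(M^{-1/2})$, and the loss of count rules is bounded away from zero.*

*The constant comes from extreme values.* The oracle leaves about $rM$ chunks in each patch it exploits, so $\chi$ is the ratio of food left to food eaten there. A timer is triggered by one unusually long gap, and the number of chunks it leaves has Gumbel fluctuations of relative size $1/\log M$. Half the Gumbel variance is $\pi^2/12$. Lemma 1 shows that no dependence on the count improves on this (Methods).

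*The switch from counting to timing depends on richness.* At the parameters of [10], timing overtakes counting when richness varies by about a quarter. By Theorem 1, timing wins for any fixed density, however narrow, once patches are rich enough.

### 3.3 Two patch types give the worst case

We next allow every distribution of richness. The natural scale is $R^*\tau$, the number of chunks forgone during one trip. Let $\ell(n)$ be the supremum of $1-R_{\rm gap}/R_{\rm Bayes}$ over all environments with $R^*\tau\ge n$, with no restriction on $M$.

**Theorem 2.** *As $n\to\infty$,*

$$\ell(n)\sim\frac{\log\log n}{\log n}. \tag{4}$$

*The lower bound is attained with two patch types. For the upper bound, let $R^*\tau\ge n\ge e^{e^2}$ and $\delta=\log\log n/\log n$. Then the rule $g(k)=(1+\delta)\log(k+n+1)/R^*$ earns at least a fraction $1-(\log\log n+3)/\log n$ of $R^*$.*

*Unused patience is what the family lacks.* In the hard environments a few patches are slightly richer than the rest, and all deplete slowly. A gap rule must either abandon most rich patches or linger in the poor ones. The policy that beats it starts with a small allowance of time and adds a constant amount at each capture, up to a maximum count. This is the constant-increment form of Waage's rule [5,9]. It is not a gap rule, because time left over from a short gap is carried forward.

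### 3.4 A rising tolerance always secures half the optimum

Theorem 2 says nothing when travel is cheap. There the oracle can far outperform every real policy, and we compare with the optimal policy directly.

**Theorem 3.** *In any environment, let a policy earn $R>0$ and let $t_0$ be the time at which it leaves if no chunk has arrived. Then the gap rule*

$$g(0)=t_0,\qquad g(k)=\frac{\log_2(k+1)}{R}\quad(k\ge1) \tag{5}$$

*earns at least $R/2$. Hence $R_{\rm gap}\ge R_{\rm Bayes}/2$ always. There is a binary environment with $R_{\rm gap}<0.92\,R_{\rm Bayes}$.*

Beyond the first wait, Eq. (5) uses nothing about the patches except a target intake. The guarantees in Theorems 2 and 3 do not depend on linear depletion either. Their proofs use only that each patch's rate is nonincreasing in $k$ and eventually zero.

*The rise cannot be dropped.* Fixed and decremental rules admit no constant guarantee, and their worst case can be found to leading order.

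**Theorem 4.** *With infima taken over all environments whose patches hold at most $M$ chunks, as $M\to\infty$,*

$$\inf\frac{R_{\rm fix}}{R_{\rm Bayes}}\ \sim\ \inf\frac{R_{\rm dec}}{R_{\rm Bayes}}\ \sim\ \inf\frac{R_{\rm dec}}{R_{\rm gap}}\ \sim\ \frac1{\log^2M}. \tag{6}$$

The example has very cheap travel, mostly one-chunk patches, and a heavy tail of rich ones. One logarithm arises because the longest gap in a rich patch far exceeds the typical gap, and a decremental rule must allow that long wait on entry to every patch. The other arises because a single tolerance suits only one scale of richness. Table 1 summarizes the results.

| Environments | Rules | Loss against the optimal policy | Theorem |
|---|---|---|---|
| Continuous richness, $M\to\infty$ | Count | Bounded away from zero | 1 |
| Continuous richness, $M\to\infty$ | Fixed, or all gap rules | $\sim\pi^2\chi/(12\log^2M)$ | 1 |
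| Worst case with $R^*\tau\ge n\to\infty$ | All gap rules | $\sim\log\log n/\log n$ | 2 |
| Worst case overall | All gap rules | Between 8 and 50 percent | 3 |
| Worst case with $m\le M\to\infty$ | Fixed or decremental | All but $\sim1/\log^2M$ | 4 |

**Table 1. Intake lost by the best rule of each class.**

## 4 Discussion

A gap rule remembers its count exactly, but of each past gap it retains only that the gap was short enough. This memory always suffices for half the optimal intake. It is poor at fine discrimination, so the remaining loss can vanish very slowly. In the setting of Theorem 1, almost all of a gap rule's shortfall from the oracle comes from this forgetting, and very little from being ignorant of richness on entry. An experiment meant to separate the two kinds of forager should therefore use rich patches of similar quality, and ask whether a run of short gaps lengthens the wait that is tolerated later at the same count.

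Several ingredients have counterparts elsewhere. The policy in our binary example is a one-sided sequential probability ratio test, the standard tool for finding a rare population among many [11,12]. Malloy, Tang and Nowak showed that thresholding successively larger blocks of samples also comes within a constant factor in that search problem, for a fixed pair of distributions [12]. Theorem 3 is similar in spirit, but it tests single gaps and its constant holds for all environments. The weakness of tests that pass on one bit per observation is known from tandem detection [13], and Lemma 1 quantifies a related weakness for exponential gaps. The example for Theorem 4 adapts the equal-revenue distributions used to compare simple and optimal auctions [14].

Three limits remain. We have not found the exact worst-case ratio for gap rules, which lies between $0.5$ and $0.92$. The worst-case examples use very rich patches, and the logarithmic asymptotics should not be read as numerical predictions for patches of ten chunks. Finally, all classes are tuned to a known environment, so the cost of learning a rule, which [10] finds to be large, is a separate matter.

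## Methods

### Net gain of a visit

In a patch of richness $m$, write $S_k=\mathbb P_m(K\ge k)$. Chunks arrive at rate $\lambda_k$ for as long as the agent is in stage $k$. Under any policy, the mean time spent in a stage $k<m$ is therefore $S_{k+1}/\lambda_k$. For $r>0$ this gives

$$\mathbb E_m[K-rT]=\sum_{k<m}S_{k+1}\Big(1-\frac r{\lambda_k}\Big)-r\,\mathbb E_m[\text{time in stage }m]\ \le\ V_r(m):=\sum_{k<m}\Big(1-\frac r{\lambda_k}\Big)_+. \tag{7}$$

The oracle attains equality, so $R^*$ is the root of $\mathbb EV_{R^*}(m)=R^*\tau$. Comparing the sum with an integral gives $0\le V_r(m)-\phi_r(\rho m)/\rho\le1$.

We use two facts about a constant tolerance $g$ when $\rho=1$. With $i$ chunks left, the stage ends in departure with probability $e^{-ig}$. For any real $j>0$, a union bound and a comparison with a geometric variable then give the following.

**(A)** The probability of leaving while at least $j$ chunks remain is at most $e^{-jg}/(1-e^{-g})$.

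**(B)** Once at most $j$ chunks remain, the mean number of further chunks is at most $e^{jg}-1$, and the mean further time is at most $ge^{jg}$.

### The resolution bound (Lemma 1)

Let $h_i=e^{-\lambda_ig(i)}$, so that $S_{i+1}=S_i(1-h_i)$ and $S_k'\le\prod_{i<k}(1-h_i^\theta)$. We may assume every $h_i<1$, since otherwise $S_k'=0$. Define

$$\psi(h)=\frac{1-(1-h)^\beta}{\beta}=\int_0^h(1-s)^{-1/\theta}\,ds.$$

We apply in turn Hölder's inequality, Chebyshev's integral inequality for the increasing functions $s^\delta$ and $1/(1-s)$, and the bound $1-s^\theta\le\theta(1-s)$:

$$\psi(h)^\theta\le h^\delta\int_0^h\frac{ds}{1-s}\le\theta\int_0^h\frac{s^\delta\,ds}{1-s}\le\theta\int_0^h\frac{\theta s^\delta\,ds}{1-s^\theta}=-\theta\log(1-h^\theta).$$

Since $S_i^\beta-S_{i+1}^\beta=\beta S_i^\beta\psi(h_i)$ and $\beta+1/\theta=1$, telescoping and a second use of Hölder's inequality give

$$\frac{1-S_k^\beta}{\beta}=\sum_{i<k}S_i^\beta\psi(h_i)\le x^\beta\Big(\sum_{i<k}\psi(h_i)^\theta\Big)^{1/\theta}\le x^\beta(-\theta\log S_k')^{1/\theta}.$$

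Raising both sides to the power $\theta$ proves Eq. (2). ∎

### Shortfall under continuous richness (Theorem 1)

Choose time units with $\rho=1$, let $f$ be the density of $Y$, and put $L=\log M$. The function $\mathbb E\phi_r(Y)-r\tau$ is continuous and strictly decreasing in $r$. It has a unique root, at which $P:=\mathbb P(Y>r)>0$. Since $\phi_{Mr}(My)=M\phi_r(y)$, we have $R^*/M\to r$.

For a policy with intake $R$, define its shortfall $\Delta=\mathbb E[V_{R^*}(m)-K+R^*T]$. Then $R^*/R-1=\Delta/\mathbb EK$, and Eq. (7) gives

$$\Delta=\sum_k\sum_{m>k}p_m\Big|1-\frac{R^*}{m-k}\Big|\,w_k(m)+R^*\,\mathbb E[\text{time in emptied patches}]. \tag{8}$$

Here $w_k(m)$ is the probability of disagreeing with the oracle about chunk $k+1$. It equals $1-S_{k+1}$ if $m-k>R^*$, and $S_{k+1}$ otherwise.

Terms with $|m-k-R^*|>\epsilon R^*$ carry weight at least $\epsilon/(1+\epsilon)$. So $\mathbb EK$ differs from the oracle's mean count by at most $2\epsilon R^*+1+\Delta(1+\epsilon)/\epsilon$. Hence $\mathbb EK\sim M\,\mathbb E(Y-r)_+$ whenever $\Delta=o(M)$, and in particular whenever $R/R^*\to1$. Put

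$$\Delta_*=\frac{\pi^2rPM}{12L^2}.$$

It suffices to show that gap rules have $\Delta\ge(1-o(1))\Delta_*$, that a fixed rule attains this, that some policy has $\Delta=O(\sqrt M)$, and that count rules have $\Delta$ of order at least $M$.

*Every gap rule.* Take any sequence of gap rules indexed by $M$. Fix $z\in(0,1-r)$ with $f$ continuous at $z+r$. Let $k=\lfloor zM\rfloor$, and let $\Delta_k$ be the inner sum in Eq. (8). For real $a$, set $m(a)=k+\lceil R^*(1+a/L)\rceil$, and let $F_M(a)$ be $S_{k+1}$ in a patch of richness $m(a)$. Each $F_M$ is nondecreasing. By Helly's selection theorem we may pass to a subsequence that realizes $\liminf L^2\Delta_k$ and on which $F_M\to F$ pointwise.

Each value of $m$ occupies an interval of $a$ of length $L/R^*$. For fixed $a$ we have $Mp_{m(a)}\to f(z+r)$, and the weight in Eq. (8) is $(|a|+o(1))/L$. Fatou's lemma gives

$$\liminf L^2\Delta_k\ge rf(z+r)\,I(F),\qquad I(F)=\int_{-\infty}^0|a|F(a)\,da+\int_0^\infty a\,(1-F(a))\,da.$$

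For $a<a'$, apply Lemma 1 to the first $k+1$ stages of patches $m(a)$ and $m(a')$, with $x=M$ and $\theta=(m(a')-k)/(m(a)-k)$. Then $\delta\sim(a'-a)/L$, so $x^{-\delta}\to e^{a-a'}$. Also $(1-F_M(a)^\beta)/\beta\to-\log F(a)$ in $[0,\infty]$. In the limit, Eq. (2) says that $-e^a\log F(a)$ is nondecreasing.

Put $c=-\log F(0)$. Then $F(a)\le\exp(-ce^{-a})$ for $a>0$, and the reverse inequality holds for $a<0$. If $c$ is zero or infinite, $I(F)=\infty$. Otherwise let $Z$ be a standard Gumbel variable, with $\mathbb P(Z\le a)=\exp(-e^{-a})$, mean $\gamma$ and variance $\pi^2/6$. Then

$$I(F)\ge\tfrac12\mathbb E(Z+\log c)^2\ge\pi^2/12.$$

Finally $\Delta\ge M\int_0^{1-r}\Delta_{\lfloor zM\rfloor}\,dz$, and Fatou's lemma in $z$ gives $\Delta\ge(1-o(1))\Delta_*$.

*A fixed rule.* Take $g=1/u$, where $u(\log u+\gamma)=R^*$, so that $u\sim R^*/L$. The last term of Eq. (8) is at most $R^*/u=O(L)$. Group the other terms by $j=m-k$, writing them as $\sum_j|1-R^*/j|\,W_j$ with $W_j=\sum_{m\ge j}p_mw_{m-j}(m)$. The relevant survival probability is

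$$S_{m-j+1}=\prod_{i=j}^m(1-e^{-i/u}).$$

Write $j=R^*+ua$, so that $e^{-j/u}=e^{-a-\gamma}/u$. For bounded $a$ and $m\ge R^*+\epsilon M$, the product tends uniformly to $F_0(a)=\exp(-e^{-a-\gamma})$. The remaining $m\ge j$ have probability $O(\epsilon)$. Thus $W_j$ tends to $P(1-F_0(a))$ for $a>0$ and to $PF_0(a)$ for $a<0$.

We also have $W_j\le Ce^{-|a|}$ for all $j$, with $C$ independent of $M$. For $a>0$ this follows from (A). For $a\le0$, the factors with $i\le j+u$ are at most $1-h$, where $h=e^{-a-\gamma-1}/u$. Splitting the sum at $m=j+u$ gives

$$W_j\le\frac{\|f\|_\infty}{Mh}+e^{-uh}\le\frac{\|f\|_\infty+1}{uh}.$$

For $j<R^*/2$ and large $M$ we have $|a|\ge L/3$, so these terms total $O(M^{2/3}L)$. For $j\ge R^*/2$ the weight is $u|a|/j\le2u|a|/R^*$, and dominated convergence applies. It gives $\Delta\sim(u^2/R^*)\,P\,I(F_0)\sim\Delta_*$.

*A policy that pools its gaps.* Feed for a time $s=M^{-1/2}$, collecting $K_s$ chunks and leaving $j=m-K_s$. Set $\hat\jmath=K_s/(e^s-1)$ and stay for a further time $v=\log\max(1,\hat\jmath/R^*)$. Since $K_s$ is binomial, $\mathbb E_m(\hat\jmath-j)^2=m/(e^s-1)\le M/s$. Given $m$ and $K_s$, the second phase has mean net gain

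$$j(1-e^{-v})-R^*v=\phi_{R^*}(\hat\jmath)+\phi_{R^*}'(\hat\jmath)(j-\hat\jmath)\ge\phi_{R^*}(j)-\frac{(j-\hat\jmath)^2}{2R^*},$$

because $\phi_{R^*}'$ has Lipschitz constant $1/R^*$. Also $K_s+\phi_{R^*}(j)\ge\phi_{R^*}(m)\ge V_{R^*}(m)-1$. Hence $\Delta\le1+R^*s+M/(2R^*s)=O(\sqrt M)$.

*Count rules.* Choose $\epsilon\in(0,r)$ with $\mathbb P(Y>r+\epsilon)>3\epsilon\|f\|_\infty$. Whatever the count, there is a probability bounded away from zero that $Y>r+\epsilon$ and that the number of chunks left differs from $R^*$ by at least $\epsilon M$. These patches contribute at least a constant multiple of $M$ to Eq. (8). ∎

### Binary environments with rare rich patches (examples for Theorems 2 and 3)

Fix $\delta,w,\tau>0$, with $\theta$ and $\beta$ as in Lemma 1. For a large integer $N$ let $\rho=1/N$. A patch holds $m_H=\lfloor\theta N\rfloor$ chunks with probability $w/N$, and $N$ chunks otherwise. The initial rates therefore tend to $\theta$ and $1$. For $1<r<\theta$ we have $V_r(m_H)/N\to\phi_r(\theta)$.

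**Lemma 2.** *Let $1<r<\theta$ and $b=(\log\theta)/\delta<1$.*

*(i) Suppose that $w\phi_r(\theta)\exp\!\big(-(\beta x)^{-\delta}/\delta\big)<r\tau+(r-1)(x-1)$ for every $x\ge1$. Then $R_{\rm gap}\le r$ for all large $N$.*

*(ii) Suppose that $rb>1$, and that $w\phi_r(\theta)(1-e^{-\delta t})>r\tau+(r-1)t/(1-b)$ for some $t>0$. Then $R_{\rm Bayes}>r$ for all large $N$.*

*Proof.* Subscripts $H$ and $L$ denote rich and poor patches. Rates in a poor patch are at most one, so $\mathbb E_LK\le\mathbb E_LT$.

(i) Suppose gap rules earn more than $r$ along a sequence $N\to\infty$. By Eq. (7), for every $k$,

$$\frac wN\big(k+S_k^HV_r(m_H)\big)\ \ge\ r\tau+\Big(1-\frac wN\Big)(r-1)\,\mathbb E_LK. \tag{9}$$

So $\mathbb E_LK$ is bounded, and on a subsequence $1+\mathbb E_LK\to x\ge1$. Fix $k>x$. Over the first $k$ stages the rates differ by a factor of at most $(m_H-k)/(N-k)$, which tends to $\theta$. Markov's inequality gives $S_k^L\le\mathbb E_LK/k$. Since $\theta\beta=\delta$, Lemma 1 yields

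$$\limsup_N S_k^H\le\exp\!\Big(-\big(1-(x/k)^\beta\big)^\theta(\beta x)^{-\delta}/\delta\Big).$$

Letting $N\to\infty$ and then $k\to\infty$ in Eq. (9) contradicts the hypothesis.

(ii) Let $k_1$ be the number of stages of a rich patch with rate above $r$. Leave when the count reaches $k_1$, or when the elapsed time $s$ reaches $t+bK(s)$, where $K(s)$ is the running count. Then $T\le t+bK$. In a poor patch this gives $\mathbb E_LK\le t/(1-b)$, and so

$$\mathbb E_L[rT-K]\le rt+(rb-1)\frac t{1-b}=\frac{(r-1)t}{1-b}.$$

In a rich patch, Eq. (7) gives $\mathbb E_H[K-rT]\ge\mathbb P_H(K=k_1)\,V_r(m_H)$.

The probability of running out of time in a stage $k<k_1$ of a rich patch is at most the probability that $k+1$ independent exponentials of rate $r$ sum to more than $bk$. Since $rb>1$, this bound decays exponentially in $k$, and it does not depend on $N$. By dominated convergence, the total probability of running out of time tends to its value for a Poisson process of constant rate $\theta$. For that process $\theta^{-K(s)}e^{\delta s}$ is a nonnegative martingale of mean one, equal to $e^{\delta t}$ when time runs out. The limit is therefore at most $e^{-\delta t}$. Averaging over the two types and using the hypothesis gives $\mathbb E[K-rT]>r\tau$ for large $N$. ∎

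*An eight percent loss.* Take $\delta=1/7$, $w=25000$ and $\tau=0.02$, so that $\beta=1/8$ and $b=0.93471\ldots$

At $r=1.02$ we have $w\phi_r(\theta)<172$. The inequality $y^{-\delta}\ge1-\delta\log y$ gives $\exp(-(\beta x)^{-\delta}/\delta)\le\beta xe^{-1/\delta}$. The left side of (i) is thus below $172x/(8e^7)<0.02x$, while the right side exceeds $0.02x$.

At $r=1.109$ we have $rb>1$ and $w\phi_r(\theta)>12.6$. With $t=0.42$, the left side of (ii) exceeds $0.733$ and the right side is below $0.724$. For large $N$, therefore, $R_{\rm gap}/R_{\rm Bayes}<1.02/1.109<0.92$.

*The lower bound on $\ell(n)$.* Fix $\eta\in(0,1/2)$, let $n$ be large, and take

$$\tau=n,\qquad\delta=(1-\eta)\frac{\log\log n}{\log n},\qquad r_1=1+\eta\delta,\qquad r_2=1+(1-\eta)\delta,\qquad w=\frac{2n}{\phi_{r_2}(\theta)}.$$

Since $b=1-\delta/2+O(\delta^2)$, we have $r_2b>1$. With $r=r_2$ and $t=1/\delta$, the two sides of (ii) are $2(1-1/e)n$ and $(1+o(1))n$, so (ii) holds.

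Next take $r=r_1$. Since $\phi_r(\theta)\sim(\theta-r)^2/2$ as $\delta\to0$, we have $w\phi_{r_1}(\theta)\le2n/\eta^2$. Hence (i) holds for $x\ge x_0:=1+2n/(\eta^3\delta)$. For $x\le x_0$,

$$\frac{(\beta x)^{-\delta}}\delta\ge\frac{x_0^{-\delta}}\delta\sim\frac{n^{-\delta}}\delta=\frac{(\log n)^\eta}{(1-\eta)\log\log n}\to\infty,$$

so the left side of (i) is $o(n)$ and (i) holds there too. For large $N$ the environment has $R^*\tau>n$ and loss at least $1-r_1/r_2\sim(1-2\eta)\delta$. Letting $\eta\to0$ gives the lower bound in Eq. (4).

### Charging time to chunks (guarantees in Theorems 2 and 3)

**Lemma 3.** *Let a stage have any rate $\lambda\ge0$ and tolerance $g=\alpha y$, with $\alpha,y>0$. Let $q$ be the probability that it yields a chunk. If $d\ge\alpha e^y/\max(e,y)$, then its mean duration is at most $\alpha q+d(1-q)$.*

*Proof.* By continuity we may take $s=\lambda g>0$. Then $q=1-e^{-s}$ and the mean duration is $gq/s$. The claim is equivalent to $(y-s)E(s)\le d/\alpha$, where $E(s)=(e^s-1)/s$, and this is trivial for $s\ge y$. For $s<y$, the bound $E(s)\le e^s$ gives $(y-s)E(s)\le e^{y-1}$. Also $e^{-s/2}E(s)=\sinh(s/2)/(s/2)$ is increasing, so

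$$(y-s)E(s)\le(y-s)e^{-(y-s)/2}E(y)\le e^y/y.\qquad∎$$

In both applications we choose time units in which the target intake is one. Call a stage *good* if $\lambda_k>1$. Put $v_k=1-1/\lambda_k$ on good stages and $v_k=0$ on the others, and let $T_k$ be the gap rule's mean time in stage $k$. On a good stage,

$$T_k+v_k=S_{k+1}\big[1+v_k(1/S_{k+1}-1)\big].$$

Suppose the conclusion of Lemma 3 holds in stage $k$ with constants $\alpha_k,d_k$, and that

$$v_k(1/S_{k+1}-1)\le\alpha_k-1\quad\text{on good stages.} \tag{10}$$

Using Eq. (10) on good stages and Lemma 3 on the rest, every stage $k\le m$ satisfies

$$T_k+v_k\le\alpha_kS_{k+1}+d_k(S_k-S_{k+1}). \tag{11}$$

*Costly travel.* Take $R^*=1$, so that $\tau=\mathbb E\sum_kv_k\ge n$. For the rule of Theorem 2, Lemma 3 holds with $\alpha=1+\delta$ and $d_k=\alpha(k+n+1)/\log n$. If $\lambda_k=1+z>1$, all earlier rates are at least as large, so

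$$1-S_{k+1}\le\sum_{i\ge0}(i+n+1)^{-(1+\delta)(1+z)}\le n^{-z}\,\frac{n^{-\delta}}\delta=\frac{n^{-z}}{\log\log n}\le\frac{n^{-z}}2.$$

Thus $v_k(1/S_{k+1}-1)\le zn^{-z}\le1/\log n\le\delta$, which is Eq. (10). Summing Eq. (11) and averaging over $m$ gives

$$\mathbb ET+\tau\le(1+\delta)\Big[\mathbb EK+\frac{\mathbb EK+n+1}{\log n}\Big].$$

Since $n+1\le2(\mathbb ET+\tau)$, the intake is at least

$$\frac{(1+\delta)^{-1}-2/\log n}{1+1/\log n}\ge1-\delta-\frac3{\log n}.$$

This completes Theorem 2. ∎

*Any travel time.* Take $R=1$ in Theorem 3. The given policy and rule (5) agree in stage zero. They share its mean duration $\bar T_0$ and the event $A$ that a first chunk is found. The given policy has $\mathbb EK=\mathbb ET+\tau$, so applying Eq. (7) from stage one onward gives

$$\tau+\bar T_0\le\mathbb E\Big[\mathbf 1_A\Big(1+\sum_{k\ge1}v_k\Big)\Big]. \tag{12}$$

For the gap rule, condition $S_k$ and $T_k$ on $A$ and $m$, so that $S_1=1$. Choose

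$$\alpha_1=1.38,\quad d_1=1,\qquad\alpha_k=1.46,\quad d_k=0.54(k+1)\quad(k\ge2).$$

These constants are at least those supplied by Lemma 3, taken with $\alpha=y=1$ for $k=1$ and with $\alpha=1/\log2$, $y=\log(k+1)$ for $k\ge2$. They also satisfy $1+\sum_{k=1}^{K-1}\alpha_k+d_K=2K$ for every $K\ge1$. Granting Eq. (10), summation of Eq. (11) gives

$$1+\sum_{k\ge1}(T_k+v_k)\le2\,\mathbb E[K\mid A,m].$$

With Eq. (12), the gap rule then has $\tau+\mathbb ET\le2\,\mathbb EK$, as required.

It remains to check Eq. (10) at a stage of rate $\lambda>1$. We use $(\lambda-1)e^{-\lambda}\le e^{-2}$. For $k=1$ the left side is $(1-1/\lambda)/(e^\lambda-1)\le e^{-2}/(1-e^{-1})<0.38$. For $k\ge2$ it is at most $(1-1/\lambda)Q(\lambda)$, where

$$Q(\lambda)=\prod_{j\ge2}\big(1-j^{-\lambda/\log2}\big)^{-1}-1.$$

Expanding the product writes $Q$ as a nonnegative combination of the terms $i^{-\lambda/\log2}$ with $i\ge2$. So $Q$ is log-convex and $e^\lambda Q(\lambda)$ is nonincreasing. Also $Q(2\log2)=1$, because $\prod_{j\ge2}(1-j^{-2})=1/2$. For $\lambda\ge2\log2$ it follows that $Q\le4e^{-\lambda}$, and so $(1-1/\lambda)Q\le4e^{-2}/(2\log2)<0.40$.

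At $\lambda=1$, the terms $h=j^{-1/\log2}$ with $j\ge3$ are below $0.205$, where $-\log(1-h)\le1.12h$. By convexity of $s^{-1/\log 2}$,

$$\log(1+Q(1))\le-\log(1-e^{-1})+1.12\int_{5/2}^\infty s^{-1/\log2}\,ds<2.1455,$$

so $Q(1)<7.55$. For $\lambda=1+z\le2\log2$, log-convexity now gives $Q\le7.55e^{-5.23z}$. On this interval $1+z\ge e^{0.84z}$, and hence

$$(1-1/\lambda)Q\le7.55\,ze^{-6.07z}\le\frac{7.55}{6.07e}<0.46.$$

This proves Eq. (10) and completes Theorem 3. ∎

### Fixed and decremental rules (Theorem 4)

Take $\rho=1$ and $L=\log M$. The three ratios in Eq. (6) are in increasing order. It therefore suffices to give an example for the last and a guarantee for the first.

*The example.* Let $c_m=m^{-3}\log m$ for $L^2\le m\le M$, and $c_m=0$ otherwise. Set $p_m=Lc_m$ on that range, put the remaining mass $p_1=1-o(1)$ on one-chunk patches, and take $\tau=M^{-3}$. Comparison with integrals gives

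$$\sum c_mm^2\sim L^2/2,\qquad L\sum c_m\,m\log m\to0. \tag{13}$$

Consider the gap rule with $g(0)=t=M^{-2}$ and $g(k)=L^{-1/2}$ afterward. In a patch with $m\ge L^2$ it finds a first chunk with probability $(1-o(1))mt$. By (A) it then takes all but at most $L$ chunks with probability $1-o(1)$. Both estimates are uniform in $m$, so $\mathbb EK\ge(1-o(1))tL^3/2$. In every patch,

$$\mathbb E_mT\le t+mt\Big(L^{-1/2}+\sum_{i=1}^{m-1}\frac1i\Big),$$

so $\mathbb ET+\tau\le(1+o(1))t$ by Eq. (13). Hence $R_{\rm gap}\ge(1-o(1))L^3/2$.

Now take a decremental rule with $g(0)=1/u$, where $u\ge0$. In a one-chunk patch it collects $q=1-e^{-1/u}\ge1/(1+u)$ chunks on average and spends mean time at least $q$. In other patches its mean count is at most $K_m$, the mean count under the constant tolerance $1/u$. Its intake is thus at most

$$1+\frac L{p_1}(1+u)\sum c_mK_m.$$

For $u\le L$, the bound $K_m\le m$ and Eq. (13) give $(1+u)\sum c_mK_m=o(1)$. For $u>L$, fix $\eta\in(0,1)$ and put $a=(1-\eta)u\log u$. By (B), $K_m\le2m/u$ for $m\le u$, and $K_m\le(m-a)_++u^{1-\eta}$ for all $m$. Therefore, uniformly in $u>L$,

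$$u\sum c_mK_m\le2\sum c_mm+O(u^{-\eta}\log u)+(1+o(1))\frac{u\log a}{2a}=\frac1{2(1-\eta)}+o(1).$$

As $\eta$ is arbitrary, $R_{\rm dec}\le(1+o(1))L/2$, and so $R_{\rm dec}/R_{\rm gap}\le(1+o(1))/L^2$.

*The guarantee.* Fix $\eta\in(0,1/4)$. All error terms below depend only on $\eta$ and $M$. Take any environment and any policy with intake $R\in(0,M]$, and let $t$ be the time at which the policy leaves if no chunk has arrived. We may assume $R_{\rm fix}\le R/L^2$, since otherwise there is nothing to prove. Define

$$g_j=\frac{\log(j/\eta)}j,\qquad j_0=\lceil\eta^2R\rceil,\qquad\bar g=g_{j_0}.$$

The sequence $g_j$ decreases, $\bar g\le\log(1/\eta)$, and $R_{\rm fix}\,\bar g=O(1/L)$.

We first bound the tail of $p$ in terms of $R_{\rm fix}$. Let $\kappa(g)$ be the mean count per visit under a constant tolerance $g\le\bar g$. The mean time spent at rates above $1/(\bar g\sqrt L)$ is at most $\kappa(g)\bar g\sqrt L$. By (B), the remaining mean time is at most $ge^{1/\sqrt L}$. This rule earns at most $R_{\rm fix}$, so

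$$\kappa(g)\le R_{\rm fix}\big(\tau+ge^{1/\sqrt L}+\kappa(g)\bar g\sqrt L\big).$$

Rearranging gives $\kappa(g)\le B(\tau+g)$ with $B=(1+o(1))R_{\rm fix}$. By (A), tolerance $g_j$ leaves while at least $j$ chunks remain with probability at most $2\eta$. Hence

$$\mathbb E(m-j+1)_+\le B'(\tau+g_j)\quad\text{for }j\ge j_0,\qquad B'=\frac B{1-2\eta}. \tag{14}$$

Now consider the given policy and put $s=\min(t,\bar g)$. A chunk arrives before time $s$ with probability at most $\kappa(s)\le B(\tau+s)$, and otherwise $T\ge s$. So $\tau+\mathbb ET\ge(1-Bs)(\tau+s)$, where $Bs=o(1)$. Patches with $m\le\eta R$ contribute at most $\eta R\,\mathbb ET$ to $\mathbb EK$. Any other patch yields at most $m\min(1,mt)$ chunks on average. Therefore

$$(1-o(1))(1-\eta)R(\tau+s)\le W:=\mathbb E\big[m\min(1,mt)\,\mathbf 1_{m>\eta R}\big]. \tag{15}$$

For $m>\eta R$ we have $m-j_0+1\ge(1-\eta)m$. If $t\ge\bar g$, Eq. (14) at $j_0$ gives $W\le B'(\tau+s)/(1-\eta)$. If $t<\bar g$, then $s=t$, and we set $J=\max(j_0,\lceil1/t\rceil)$. For $\eta R<m\le M$,

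$$m\min(1,mt)\le2(m-J+1)_++\frac{2t}{(1-\eta)^2}\sum_{j=j_0}^{\min(2J,M)}(m-j+1)_+.$$

The first term covers $m\ge2J$, and for $m<2J$ the sum is at least $(m-j_0+1)^2/2$.

Take expectations and apply Eq. (14). The first term vanishes if $J>M$, and otherwise $g_J\le t\log(M/\eta)$. For the second, $tJ\le\max(\bar gj_0,1+\bar g)=O(L)$ and $\sum_{j\le M}g_j=L^2/2+O(L)$. Whether or not $t<\bar g$, we obtain

$$W\le\frac{B'}{(1-\eta)^2}\big(L^2+O(L)\big)(\tau+s).$$

With Eq. (15) this gives $R_{\rm fix}\ge(1-o(1))(1-\eta)^3(1-2\eta)R/L^2$. Taking the supremum over policies and letting $\eta\to0$ completes Theorem 4. ∎
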